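\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathscr{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\nPAC}{n_{\mathrm{PAC}}}

\title{Does Convexity Make Proper Learners Learn the Marginal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Against an unrestricted adversary, a class $H$ is PAC-learnable exactly when the marginal distribution can be estimated on the events of $H$. Hopkins, Kane, Lovett, and Mahajan showed that estimation stops being necessary once the marginal is confined to a known family $\PP$, and asked whether some natural assumption on $\PP$ makes it necessary again. Convexity is a leading candidate: their counterexample becomes unlearnable as soon as the adversary may mix distributions.

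We show that convexity does not suffice, even when the learner is proper. We give two constructions:
\begin{enumerate}
\item A convex family with a proper learner on $O(\log(1/\delta)/\eps)$ samples, in which the marginal cannot be estimated even in the limit. Every estimator has a fixed distribution on which its error is almost surely at least $1/2$ at every sample size.
\item A convex family on a countable domain where an empirical risk minimizer learns at nearly this rate under \emph{every} bounded covariate shift, yet there is no intermediate density estimator with any non-trivial parameters.
\end{enumerate}
These separations are tight in three respects. A faster rate, a bound independent of the shift, or success of all empirical risk minimizers would each force an estimator to exist.
\end{abstract}

\section{Introduction}

In distribution-free PAC learning \citep{VC71,Val84,BEHW89}, finding a good classifier and estimating the data distribution go hand in hand. Whenever a class $H$ is learnable, a bounded number of unlabeled examples reveals all distances $d_D(h,h')=\Pr_{x\sim D}[h(x)\ne h'(x)]$ at once, up to small error. The latter task is called \emph{density estimation}.

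\citet{HKLM25} asked what remains of this link when the marginal $D$ is promised to lie in a known family $\PP$. They introduced \emph{intermediate} density estimation, in which distances need only be accurate on a declared subset of $H$ that is likely to contain any given hypothesis. They proved that it suffices for learning under bounded metric entropy, but is not necessary: dictators on noisy hypercubes give a class that is learnable from $\tilde O(\log(1/\delta)/\eps^2)$ examples and has no such estimator. They then proposed looking for natural assumptions on $\PP$ under which estimation becomes necessary. We study one of the most basic candidates:
\begin{center}
\emph{If the adversary may \textbf{mix} distributions, must a proper learner learn the marginal?}
\end{center}
There are two reasons to expect so. First, mixing destroys the noisy cube example. The average of its distributions is uniform, and under the uniform distribution all dictators are far apart. Second, convexity lets a learner check any guess $D'$ for the marginal. By blending its data with synthetic samples from $D'$, a proper learner can build a finite cover of $H$ under $(D+D')/2$ \citep{HKLM22}, and any large discrepancy between $D$ and $D'$ shows up on a pair of hypotheses in this cover.

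Our main result is that the answer is nevertheless no, and that estimation can fail completely.

\begin{theorem}[Proper Learning without Estimation (Informal Theorem~\ref{thm:main})]\label{intro:main}
There is a class $(\PP,X,H)$ with $\PP$ convex such that:
\begin{enumerate}
\item A proper learner succeeds with $O(\log(1/\delta)/\eps)$ samples.
\item There is no intermediate density estimator. Moreover, for every estimator of the marginal there is one $D\in\PP$ on which, almost surely, its error is at least $1/2$ at every sample size.
\end{enumerate}
\end{theorem}

Error $1/2$ is what one gets by ignoring the data and guessing $1/2$ for every distance. Theorem~\ref{intro:main} thus strengthens the separation of \citet{HKLM25} in three ways at once, while keeping the learner proper. The family is convex, the rate improves from $\tilde O(1/\eps^2)$ to the optimal $O(1/\eps)$, and the hard distribution no longer depends on the sample size.

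The last property requires an uncountable domain, since on a countable one the empirical measure converges in total variation. The separation itself, however, is combinatorial. It also survives a second natural closure operation, in which the adversary reweights its distribution by a factor of at most $\kappa$, for instance by conditioning on any event of probability at least $1/\kappa$.

\begin{theorem}[Separation under Covariate Shift (Informal Theorem~\ref{thm:shift})]\label{intro:shift}
Let $g$ tend to infinity arbitrarily slowly. There is a class with $X,H$ countable and $\PP$ convex that has no intermediate density estimator, yet for every $\kappa$ some empirical risk minimizer (ERM) learns it under all $\kappa$-bounded reweightings from $O\big((g(\kappa/\eps)+\log(1/\delta))/\eps\big)$ samples.
\end{theorem}

Finally, we show that the learners in these theorems cannot be asked to do much more.

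\begin{proposition}[Limits of the Separation (Informal Propositions~\ref{prop:rate}--\ref{prop:erm})]
The rate in Theorem~\ref{intro:main} is optimal up to a constant factor among convex counterexamples. In Theorem~\ref{intro:shift}, the dependence on $\kappa$ cannot be removed, and `some ERM' cannot be replaced by `every ERM'.
\end{proposition}

Any assumption on $\PP$ that makes estimation necessary must therefore go beyond closure under mixtures and stability under bounded shift. We leave two questions open. Our finite examples have tower-type size, and we do not know how small they can be made. We also do not know whether Theorem~\ref{intro:main} can hold with $H$ countable.

\section{Background and Related Work}

\subsection{PAC Learning, Convexity, and Covariate Shift}

A \emph{class} $(\PP,X,H)$ consists of a domain $X$, a family $\PP$ of distributions on it, and a family $H$ of binary classifiers. We identify classifiers with subsets of $X$, so that $d_D(h,h')=D(h\Delta h')$. Throughout, $\eps,\delta\in(0,1)$.

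\begin{definition}[PAC Learning]
The class is \emph{PAC-learnable} with $\nPAC(\eps,\delta)$ samples if for all $\eps,\delta$ some algorithm does the following for every $D\in\PP$ and $h\in H$. Given that many i.i.d.\ points from $D$ labeled by $h$, it returns $\hat h$ with $d_D(\hat h,h)\le\eps$ with probability at least $1-\delta$. The learner is \emph{proper} if $\hat h\in H$ always, and is an \emph{ERM} if in addition $\hat h$ agrees with all training labels.
\end{definition}

\begin{definition}[Convexity and Shift]
The family $\PP$ is \emph{convex} if it is closed under finite mixtures. For $\kappa\ge1$, its \emph{$\kappa$-shift} $\PP^\kappa$ is the set of distributions $D$ such that $D\le\kappa D'$, as measures, for some $D'\in\PP$.
\end{definition}

We use two known facts about learning.

\begin{fact}[\citealp{BI91}]\label{fact:cover}
If a class is PAC-learnable, then for every $D\in\PP$ and $\eps>0$ there is a finite $C\subseteq H$ such that each $h\in H$ is within $d_D$-distance $\eps$ of a member of $C$.
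\end{fact}

\begin{fact}[\citealp{Dar15}; see also \citealp{Han16}]\label{fact:closure}
Let $H$ be finite, closed under intersection, and of VC dimension at most $d$. The \emph{closure algorithm} returns the smallest member of $H$ containing all positive examples. For an absolute constant $c_0$, it $(\eps,\delta)$-learns $H$ under every distribution from any $m\ge c_0(d+\ln(1/\delta))/\eps$ samples.
\end{fact}

\subsection{Density Estimation}

The following notions are from \citet{HKLM25}. Write
\[
TV_{H\Delta H}(D,D')=\sup_{h,h'\in H}|d_D(h,h')-d_{D'}(h,h')|.
\]

\begin{definition}[Density Estimation]
An $(\eps,\delta)$-\emph{density estimator} (DE) on $n$ samples maps $T\in X^n$ to a distribution $\hat D_T$ such that $\Pr_{T\sim D^n}[TV_{H\Delta H}(\hat D_T,D)>\eps]\le\delta$ for all $D\in\PP$.
\end{definition}

\begin{definition}[Intermediate Density Estimation]
An $(\eps,\delta)$-\emph{intermediate density estimator} (IDE) on $n$ samples maps $T\in X^n$ to a function $\tilde d_T:H\times H\to\mathbb R$ and a set $G_T\subseteq H$. For all $D\in\PP$ and $T\sim D^n$:
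\begin{enumerate}
\item With probability at least $1-\delta$, we have $|\tilde d_T-d_D|\le\eps$ on all of $G_T\times G_T$.
\item For each $h\in H$, we have $h\in G_T$ with probability at least $1-\delta$.
\end{enumerate}
\end{definition}

A class \emph{has} a DE or an IDE if one exists for all $\eps,\delta$. Estimators may be randomized. A DE gives an IDE by taking $G_T=H$ and $\tilde d_T=d_{\hat D_T}$. \citet{HKLM25} also show that a \emph{uniform estimator}, which uses labeled data to approximate the errors of all hypotheses simultaneously, yields a DE. A lower bound against IDEs therefore rules out all three.

\subsection{Further Related Work}

\noindent\textbf{Distribution Families.} The model goes back to \citet{BI91}, whose conjectured characterization by metric entropy was refuted by \citet{DKRZ94}. \citet{KV97} proved the characterization for families that are totally bounded, or have an interior point, in total variation. \citet{VBH01} showed that learnability need not pass to the convex closure of a family. For the convex family of all non-atomic measures, learnability is known not to imply convergence of \emph{empirical} means \citep{Pes10}; our lower bounds concern all estimators. More recently, \citet{BSR26} study online and private learning over distribution families, and \citet{DP26} study which error rates can be certified from unlabeled data. The closest result to ours is the noisy cube separation of \citet{HKLM25}.

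\medskip\noindent\textbf{Non-Empirical Estimators.} \citet{HMS26} characterize the set systems on a product space that are uniformly estimable over all `uniformly box-continuous' families. \citet{CKW24} and \citet{DDH25} study consistent estimation of infinitely many means. They show, for example, that it is impossible for product measures with means in $\{1/3,2/3\}^\N$. There the coordinates are pairwise far apart, so the corresponding class is not learnable either.

\medskip\noindent\textbf{Techniques.} Among sufficiently many independently corrupted coordinates, some coordinate is corrupted in every sample. This idea drives the counterexamples of \citet{DKRZ94}, \citet{SSSS10}, and \citet{HKLM25}, and we use it too. We also use random linear fingerprints in the style of \citet{Fre77}. Our main gadget is a recursive form of replicated secret sharing \citep{ISN87}, in which each party receives every row of a table except its own. Secret sharing was used for a different separation in learning theory by \citet{JAD25}.

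\section{Results and Proof Overview}

Section~\ref{sec:main} presents the main construction, Section~\ref{sec:shift} its finite counterpart, and Section~\ref{sec:limits} the matching positive results. Complete proofs follow in Sections~\ref{app:main}--\ref{app:limits}.

\subsection{Proper Learning vs.\ Consistent Density Estimation}\label{sec:main}

In the next theorem $H$ is indexed by a standard Borel space. We call an estimator \emph{measurable} if $\tilde d_T(h,h')$ and $\one[h\in G_T]$ are Borel functions of the sample, the indices, and the estimator's coins.

\begin{theorem}\label{thm:main}
There are a compact metric space $X$, a family $H$ of closed subsets of $X$, and a convex family $\PP$ with the following properties.
\begin{enumerate}
\item $(\PP,X,H)$ has a proper learner with $\nPAC(\eps,\delta)\le\lceil 8\ln(3/\delta)/\eps\rceil$.
\item There are a probability space $(\Theta,\mu)$ and pairs $(D_\theta,h_\theta)\in\PP\times H$ such that for every measurable estimator, $\mu$-almost every $\theta$, and every $n$,
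\[
\Pr_{T\sim D_\theta^n}\Big[h_\theta\in G_T\ \text{ and }\ |\tilde d_T(h,h')-d_{D_\theta}(h,h')|<\tfrac12\ \text{ for all }h,h'\in G_T\Big]=0.
\]
\end{enumerate}
\end{theorem}

In particular, there is no measurable $(\eps,\delta)$-IDE with $\eps,\delta<1/2$. Taking $G_T=H$ shows that $TV_{H\Delta H}(\hat D_T,D_\theta)\ge1/2$ almost surely, for all $n$ simultaneously.

\paragraph{A tree of distributions.} A parameter $\theta=(\theta_1,\theta_2,\dots)$ is a sequence of \emph{digits}, viewed as a branch of a tree. The family $\PP$ consists of all mixtures of the $D_\theta$. Each node $v$ of the tree has a hypothesis $h_v$, which tests whether a sample came from a branch through $v$. To make this test possible, a sample carries a random fingerprint of every digit. Fingerprints verify a guess for a digit, but no finite number of them determines it. In addition, a sample independently either displays or \emph{hides} each digit. However many samples we take, some digit is hidden in all of them, so $\theta$ cannot be identified. This is what defeats estimation.

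\paragraph{The obstacle.} The same effect seems to defeat proper learning. Suppose the adversary mixes $D_\theta$ and $D_{\theta'}$, where the branches first differ at a very deep level $j$, and labels the first component positive and the second negative. A proper learner must name a node separating them, so it must know all of $\theta_1,\dots,\theta_j$. Yet many of these digits are hidden in every example it sees. We need \emph{two} samples from different branches to reveal information that \emph{no number} of samples from one branch reveals.

\paragraph{Digits as tables.} We make each digit $\theta_i$ a table, with one row for every possible continuation $(\theta_{i+1},\theta_{i+2},\dots)$ of the branch. A sample that hides level $i$ erases only the rows whose continuations are compatible with the later digits it displays. This has two consequences.
\begin{enumerate}
\item The row of the true continuation is always compatible. If level $i$ is hidden in all samples from $D_\theta$, this row is never seen.
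\item If two samples display different digits at level $j$, then no continuation is compatible with both. At every level $i<j$ they erase disjoint sets of rows.
\end{enumerate}
The first property preserves the lower bound. By the second, two samples reveal the \emph{entire} common prefix of their branches, provided only that both display the one level where the branches split. This happens with probability $1/4$, regardless of the depth. The learner decodes all positive--negative pairs and returns the deepest node it finds. Its analysis is then essentially that of learning a threshold.

For an infinite tree, `one row per continuation' is circular. We resolve this by taking tables to be finitely additive measures on the space of continuations.

\subsection{Learning under Shift vs.\ Intermediate Density Estimation}\label{sec:shift}

\begin{theorem}\label{thm:shift}
Let $g:[1,\infty)\to[1,\infty)$ be non-decreasing and unbounded. There is a class $(\PP,X,H)$, with $X,H$ countable and $\PP$ closed under countable mixtures, such that:
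\begin{enumerate}
\item For every $\kappa\ge1$, the class $(\PP^\kappa,X,H)$ is learned by an ERM with
\[
\nPAC(\eps,\delta)\le O\left(\frac{g(\kappa/\eps)+\log(1/\delta)}{\eps}\right),
\]
where the implied constant is absolute.
\item $(\PP,X,H)$ has no $(\eps,\delta)$-IDE for any $\eps,\delta<1/2$.
\end{enumerate}
\end{theorem}

The class is a disjoint union of finite blocks. Block $d$ uses a finite tree whose table rows lie in $\F_q^d$, and hides each level with probability $1/q$. Its VC dimension is at most $d+1$, independently of $q$, while any IDE needs at least $d$ samples. At constant accuracy, then, estimation is as hard as it would be with no assumption on the marginal. The pair-decoding learner, in contrast, does not pay for $d$. It goes wrong only when a fingerprint collides or a split level is hidden, which has probability $O(m^2\kappa^2/q)$ on $m$ examples. We take $q$ so large that this is negligible unless $g(\kappa/\eps)+\ln(1/\delta)\ge d$, and in that case we can afford the closure algorithm.

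\subsection{Rates, Shifts, and Tie-Breaking}\label{sec:limits}

We end with three ways of strengthening the learner that do force estimation. The first shows that the rate in Theorem~\ref{thm:main} is optimal in both $\eps$ and $\delta$.

\begin{proposition}\label{prop:rate}
Let $\PP$ be convex and let $(\PP,X,H)$ be PAC-learnable with no DE. Then there are arbitrarily small $\eps$ such that $\nPAC(\eps,\delta)\ge\frac{1}{6\eps}\ln\frac1{2\delta}$ for all $\delta$.
\end{proposition}

The second shows that the bound in Theorem~\ref{thm:shift} must grow with $\kappa$.

\begin{proposition}\label{prop:kappa}
Let $X$ be countable and $\PP$ convex. If the classes $(\PP^\kappa,X,H)$ are $(1/10,1/10)$-learnable from a number of samples independent of $\kappa$, then the empirical distribution is a DE for $(\PP,X,H)$.
\end{proposition}

The third shows that the ERM in Theorem~\ref{thm:shift} must break ties carefully. It does not require convexity.

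\begin{proposition}\label{prop:erm}
Suppose every ERM learns, in the sense that for all $\eps,\delta$ there is $m=m(\eps,\delta)\ge1$ such that for all $D\in\PP$ and $h\in H$,
\[
\Pr_{T\sim D^m}\big[\exists h'\in H:\ h'|_T=h|_T\text{ and }d_D(h,h')>\eps\big]\le\delta.
\]
Then $(\PP,X,H)$ has an IDE.
\end{proposition}

\section{Detailed Proofs of Section~\ref{sec:main}}\label{app:main}

We write $v\preceq\theta$ if $v$ is a prefix of $\theta$, and use $\theta_{\le j}$, $\theta_{<j}$, $\theta_{>j}$ for the indicated subsequences. The \emph{split level} of $\theta\ne\theta'$ is the least $j$ with $\theta_j\ne\theta'_j$.

\subsection{The Construction}

\paragraph{Tables.} Let $\Gamma=\F_2^\N$ and $\Theta=\Gamma^\N$, and let $\mu$ be the uniform (Haar) measure on $\Theta$. Let $\mathcal C$ be the countable algebra of subsets of $\Theta$ that depend on finitely many bits. A \emph{table} is a map $a:\mathcal C\to\Gamma$ with
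\[
a[C\cup C']=a[C]+a[C']\quad\text{whenever }C\cap C'=\emptyset.
\]
Under symmetric difference, $\mathcal C$ is an $\F_2$-vector space of countably infinite dimension, and tables are exactly the linear maps $\mathcal C\to\Gamma$. Evaluating on a basis shows that the group of tables, with the topology of pointwise convergence, is isomorphic to $\Gamma^\N$, and hence to $\Gamma$. We fix one such isomorphism of topological groups. From now on, each digit $\theta_i\in\Gamma$ is both a bit string and a table.

For $w\in\Gamma$ and $s\in\Theta$, let $w\one_s$ be the table $C\mapsto w\cdot\one[s\in C]$. It depends continuously on $s$. We regard $\theta_{>i}=(\theta_{i+1},\theta_{i+2},\dots)$ as an element of $\Theta$.

\paragraph{Fingerprints.} A \emph{seed} is a sequence $u=(u_t)_{t\ge1}$ of independent uniform vectors $u_t\in\F_2^{t^2}$. It defines a linear map $\phi_u:\Gamma\to\Gamma$ by
\[
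\phi_u(w)=\big(\langle u_t,(w_1,\dots,w_{t^2})\rangle\big)_{t\ge1}.
\]
The \emph{fingerprint} of a table $a$ is the table $\Phi_u(a)=\phi_u\circ a$.

\begin{lemma}\label{lem:fp}
(i) For fixed tables $a\ne a'$, we have $\Pr_u[\Phi_u(a)=\Phi_u(a')]=0$. (ii) For independent seeds $u^1,\dots,u^n$, the group $N=\bigcap_r\ker\phi_{u^r}$ is almost surely infinite.
\end{lemma}
\begin{proof}
(i) Choose $C$ with $w=a[C]+a'[C]\ne0$. For all large $t$, the bits $\phi_u(w)_t$ are independent and uniform, so $\phi_u(w)\neq0$ almost surely.

(ii) For each $t$, membership of $w$ in $N$ imposes $n$ linear equations on $w_1,\dots,w_{t^2}$; call these stage $t$. The last $2t-1$ of these variables appear in no earlier stage. Their $n\times(2t-1)$ coefficient matrix is uniform, so it has rank less than $n$ with probability at most $2^{n-(2t-1)}$. By Borel--Cantelli, almost surely there is $t_0$ such that the rank is $n$ for all $t>t_0$. For $t\ge t_0$, every solution in $\F_2^{t^2}$ of the first $t$ stages then extends, one stage at a time, to an element of $N$. Hence $|N|\ge2^{t^2-nt}$ for all $t\geq t_0$.
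\end{proof}

\paragraph{Distributions.} To sample from $D_\theta$, draw a seed $u$ and an independent set $E\subseteq\N$ of \emph{hidden levels}, containing each level independently with probability $1/2$. The continuations of level $i$ that are compatible with the displayed digits form the set
\[
K_i=\{s\in\Theta:\ s_{j-i}=\theta_j\text{ for all }j>i\text{ with }j\notin E\}.
\]
Note that $\theta_{>i}\in K_i$. Output $x=x(\theta;u,E)=(u,E,y,z)$, where for $i\in\N$ and $C\in\mathcal C$,
\[
y_i=\Phi_u(\theta_i),\qquad
z_i[C]=\begin{cases}\star&\text{if }i\in E\text{ and }C\cap K_i\ne\emptyset,\\ \theta_i[C]&\text{otherwise.}\end{cases}
\]
Let $X$ be the space of all tuples $(u,E,y,z)$ with $y_i\in\Gamma$ and $z_i[C]\in\Gamma\sqcup\{\star\}$. It is a countable product of compact metric spaces. Whether $C$ meets $K_i$ depends on finitely many bits of $\theta$ and $E$, so $x(\theta;u,E)$ is continuous. Define the convex family
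\[
\PP=\Big\{\int D_\theta\,d\pi(\theta):\ \pi\text{ a Borel probability measure on }\Theta\Big\}.
\]

\paragraph{Hypotheses.} For a sequence $v$ of digits of length $|v|\in\{0,1,\dots,\infty\}$, define the closed set
\[
h_v=\{(u,E,y,z)\in X:\ y_i=\Phi_u(v_i)\text{ for all }i\le|v|\}.
\]
Let $H$ consist of these sets and $\emptyset$. By Lemma~\ref{lem:fp}(i),
\begin{equation}\label{eq:tree}
D_\theta(h_v)=\one[v\preceq\theta]\qquad\text{for all }\theta\text{ and }v.
\end{equation}

\subsection{The Proper Learner}

\begin{lemma}[Pair Decoding]\label{lem:dec}
There is a Borel map $\Dec$ from $X\times X$ to finite sequences of digits and a failure symbol $\bot$, with the following property. Let $\theta\ne\theta'$ have split level $j_0$, and let $x\sim D_\theta$ and $x'\sim D_{\theta'}$ be independent, with hidden levels $E$ and $E'$. Almost surely:
\begin{enumerate}
\item $\Dec(x,x')\in\{\theta_{\le j_0},\bot\}$.
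\item If $j_0\notin E\cup E'$, then $\Dec(x,x')=\theta_{\le j_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Primes denote objects associated with $x'$. The decoder returns $\bot$ if any step below is undefined.

Let $j$ be the least level outside $E\cup E'$ with $z_j\ne z'_j$. Then $z_j=\theta_j$ and $z'_j=\theta'_j$. Let $b$ be the first position where they differ as bit strings. For each $i<j$, put
\[
B_i=\{s\in\Theta:\ s_{j-i}\text{ agrees with }z_j\text{ in position }b\}\in\mathcal C.
\]
Since both samples display level $j$, we have $K_i\subseteq B_i$ and $K'_i\cap B_i=\emptyset$. So for every $C\in\mathcal C$, neither $z_i[C\setminus B_i]$ nor $z'_i[C\cap B_i]$ equals $\star$, and we may define the table
\begin{equation}\label{eq:glue}
p_i[C]:=z_i[C\setminus B_i]+z'_i[C\cap B_i]=\theta_i[C\setminus B_i]+\theta'_i[C\cap B_i].
\end{equation}
Set $p_j=z_j$ and $p=(p_1,\dots,p_j)$. Return $p$ if $x\in h_p$ and $x'\in h_{p_{<j}}$, and return $\bot$ otherwise.

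The sequence $p$ is determined by $\theta,\theta',E,E'$, so it is independent of the two seeds. By Lemma~\ref{lem:fp}(i), almost surely the final test passes if and only if $p\preceq\theta$ and $p_{<j}\preceq\theta'$. In that case $\theta$ and $\theta'$ agree before level $j$ and differ at level $j$. Hence $j=j_0$ and $p=\theta_{\le j_0}$, which proves the first claim.

If $j_0\notin E\cup E'$, then $j=j_0$. For $i<j$ we have $\theta_i=\theta'_i$, so \eqref{eq:glue} gives $p_i=\theta_i$ by additivity. The test then passes, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Draw $m=\lceil8\ln(3/\delta)/\eps\rceil$ examples. If fewer than $\eps m/2$ are positive, output $\emptyset$. Otherwise compute $\Dec(x,x')$ for every positive $x$ and negative $x'$, and output $h_p$ for a longest sequence $p$ returned. If none is returned, let $p$ be the empty sequence. This learner is proper, and is always correct when the target is $\emptyset$.

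Fix a target $h_v$ and a marginal $D=\int D_\theta\,d\pi$. Generate example $r$ by drawing $\theta^r\sim\pi$ and then $x^r\sim D_{\theta^r}$, with hidden levels $E^r$. Define
\[
\sigma(\theta)=\begin{cases}0&\text{if }v\preceq\theta,\\ \min\{j:\theta_j\ne v_j\}&\text{otherwise.}\end{cases}
\]
We ignore null events. By \eqref{eq:tree}, $x^r$ is positive exactly when $\sigma(\theta^r)=0$. If $x^r$ is positive and $x^{r'}$ is negative, their parameters split at level $\sigma(\theta^{r'})\le|v|$. By Lemma~\ref{lem:dec}, every sequence returned is therefore a prefix of $v$. So the output is either $\emptyset$ or $h_{v_{\le J}}$ for some finite $J$, and by \eqref{eq:tree},
\[
d_D(h_{v_{\le J}},h_v)=\pi(\sigma>J).
\]

Let $j^*$ be the least $j\ge0$ with $\pi(\sigma>j)\le\eps$; it exists because $\sigma$ is finite. An output $h_{v_{\le J}}$ is $\eps$-accurate whenever $J\ge j^*$, which is automatic if $j^*=0$. If $j^*\ge1$, call example $r$ \emph{useful} when $\sigma(\theta^r)\ge j^*$ and $\sigma(\theta^r)\notin E^r$. Since $\pi(\sigma\ge j^*)>\eps$, each example is useful with probability greater than $\eps/2$. By the second part of Lemma~\ref{lem:dec}, the learner can fail only in the following ways.
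\begin{enumerate}
\item $D(h_v)>\eps$, but fewer than $\eps m/2$ examples are positive. By a Chernoff bound, this has probability at most $e^{-\eps m/8}$.
\item $j^*\ge1$ and no example is useful. This has probability at most $e^{-\eps m/2}$.
\item There are at least $\eps m/2$ positive examples, and all of them hide level $\sigma(\theta^r)$, where $r$ is the first useful example. Condition on all parameters and on the hidden levels of the negative examples. This fixes $r$, and leaves the hidden levels of the positive examples independent and uniform. The probability is thus at most $2^{-\eps m/2}$.
\end{enumerate}
The total is at most $3e^{-\eps m/8}\le\delta$.
\end{proof}

\subsection{The Lower Bound}

We first observe that a successful estimator narrows $\theta$ down to two candidates. The slack $\eta$ will be needed in Section~\ref{app:shift}.

\begin{lemma}\label{lem:two}
Suppose pairs $(D_\theta,h_\theta)$ satisfy $D_\theta(h_\theta)=1$, and $D_\theta(h_{\theta'})\le\eta$ for all $\theta'\ne\theta$. Say that $(\tilde d,G)$ \emph{fits} $\theta$ if $h_\theta\in G$ and $|\tilde d-d_{D_\theta}|<(1-3\eta)/2$ at every pair in $G\times G$. Then any $(\tilde d,G)$ fits at most two parameters.
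\end{lemma}
\begin{proof}
Suppose it fits distinct $\alpha,\beta,\gamma$. Then $h_\alpha,h_\beta\in G$. So $\tilde d(h_\alpha,h_\beta)$ is strictly within $(1-3\eta)/2$ of both $d_{D_\alpha}(h_\alpha,h_\beta)\ge1-\eta$ and $d_{D_\gamma}(h_\alpha,h_\beta)\le2\eta$. These values differ by at least $1-3\eta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
By \eqref{eq:tree}, Lemma~\ref{lem:two} applies with $\eta=0$, and the event in the theorem says that the output fits $\theta$. Fix $n$. Let $\omega$ consist of the estimator's coins and the randomness $(u^r,E^r)_{r\le n}$ of the samples, and write $T(\theta,\omega)=(x(\theta;u^r,E^r))_{r\le n}$. Let $S$ be the set of $(\theta,\omega)$ for which the output on $T(\theta,\omega)$ fits $\theta$. It is defined by universally quantifying a Borel condition over pairs of hypotheses. Hence $S$ and its sections are coanalytic, and so universally measurable.

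For almost every $\omega$, some level $i$ lies in all of $E^1,\dots,E^n$, since each level does so independently with probability $2^{-n}$. For almost every $\omega$, the group $N$ of Lemma~\ref{lem:fp} is also infinite. Fix such $\omega$ and $i$. For $w\in N$, let $\tau_w\theta$ be obtained from $\theta$ by the replacement
\[
\theta_i\ \longmapsto\ \theta_i+w\one_{\theta_{>i}}.
\]
Once the other digits are fixed, this is a translation of $\theta_i$, so $\tau_w$ preserves $\mu$. Distinct $w$ give distinct $\tau_w\theta$.

We claim that $T(\tau_w\theta,\omega)=T(\theta,\omega)$. Consider sample $r$.
\begin{itemize}
\item The sets $K_l$ depend only on digits at levels outside $E^r$. As $i\in E^r$, none of them changes. Consequently $y_l$ and $z_l$ are unchanged for $l\ne i$.
\item $y_i$ is unchanged, because $\phi_{u^r}(w)=0$.
\item $z_i$ is unchanged. Indeed, it displays $\theta_i[C]$ only when $C$ misses $K_i$, and then $\theta_{>i}\notin C$.
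\end{itemize}

The estimator thus gives the same output for all parameters $\tau_w\theta$ with $w\in N$. By Lemma~\ref{lem:two}, at most two of them lie in the section $S_\omega=\{\theta:(\theta,\omega)\in S\}$. For every finite $N'\subseteq N$ we get
\[
|N'|\,\mu(S_\omega)=\int\sum_{w\in N'}\one[\tau_w\theta\in S_\omega]\,d\mu(\theta)\le2.
\]
Since $N$ is infinite, $\mu(S_\omega)=0$. By Fubini's theorem, $\Pr_\omega[(\theta,\omega)\in S]=0$ for $\mu$-almost every $\theta$. A countable union over $n$ completes the proof.
\end{proof}

\section{Detailed Proofs of Section~\ref{sec:shift}}\label{app:shift}

\subsection{The Finite Blocks}

Fix an integer $d\ge2$ and a prime $q\ge5$, and let $k=q^d$. We define the digit sets $\Gamma_k,\Gamma_{k-1},\dots,\Gamma_1$ in this order. Let $R_i=\Gamma_{i+1}\times\dots\times\Gamma_k$ be the set of continuations of level $i$, so that $R_k$ contains only the empty sequence. Let $\Gamma_i$ be the set of all tables $a:R_i\to\F_q^d$. Finally, put $\Theta_d=\Gamma_1\times\dots\times\Gamma_k$.

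For $u\in\F_q^d$, the fingerprint of $a\in\Gamma_i$ is $\Phi_u(a)=(\langle u,a[s]\rangle)_{s\in R_i}$. It is linear in each of $u$ and $a$. For uniform $u$,
\begin{equation}\label{eq:collide}
\Pr_u[\Phi_u(a)=\Phi_u(a')]\le1/q\qquad\text{whenever }a\ne a'.
\end{equation}

To sample from $D_\theta$, draw $u\in\F_q^d$ uniformly, and independently put each level of $[k]$ into $E$ with probability $1/q$. Let
\[
K_i=\{(s_{i+1},\dots,s_k)\in R_i:\ s_j=\theta_j\text{ for all }j>i\text{ with }j\notin E\},
\]
and output $x=(u,E,y,z)$, where
\[
y_i=\Phi_u(\theta_i),\qquad
z_i[s]=\begin{cases}\star&\text{if }i\in E\text{ and }s\in K_i,\\ \theta_i[s]&\text{otherwise.}\end{cases}
\]
Let $X_d$ be the finite set of all possible outputs. For a prefix $v$ of length $0\le|v|\le k$ and a linear subspace $U\subseteq\F_q^d$, define
\[
h_{v,U}=\{(u,E,y,z)\in X_d:\ u\in U\text{ and }y_i=\Phi_u(v_i)\text{ for all }i\le|v|\},
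\]
and write $h_v=h_{v,\F_q^d}$. Let $H_d$ consist of these sets and $\emptyset$. Hypotheses with $U\ne\F_q^d$ have mass at most $1/q$ under every $D_\theta$. They are included to make the class closed under intersection.

\begin{lemma}\label{lem:vc}
$H_d$ is closed under intersection and has VC dimension at most $d+1$.
\end{lemma}
\begin{proof}
If $|v|\le|v'|$, then $h_{v,U}\cap h_{v',U'}=h_{v',U''}$, where $U''$ is the subspace of those $u\in U\cap U'$ with $\Phi_u(v_i)=\Phi_u(v'_i)$ for all $i\le|v|$.

Now suppose points $x^r=(u^r,E^r,y^r,z^r)$, for $r\in[M]$ with $M\ge2$, are shattered. For $0\le\ell\le k$ let
\[
W_\ell=\Big\{c\in\F_q^M:\ \sum_rc_ru^r=0\ \text{ and }\ \sum_rc_ry^r_i=0\text{ for all }i\le\ell\Big\},
\]
so that $W_0\supseteq W_1\supseteq\cdots$. Call an index $t$ \emph{active} if some $c\in W_0$ has $c_t\ne0$.

For an active $t$, choose $h_{v,U}$ containing all the points except $x^t$. The vector $u^t$ lies in the span of the other $u^r$, hence in $U$. So the residual $e=(y_i^t-\Phi_{u^t}(v_i))_{i\le|v|}$ is non-zero, while the residuals of all other points vanish. For $c\in W_0$, linearity in $u$ gives $(\sum_rc_ry^r_i)_{i\le|v|}=c_te$. Therefore
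\[
W_{|v|}=\{c\in W_0:c_t=0\},
\]
which is a hyperplane of $W_0$.

A chain of subspaces contains at most one hyperplane of $W_0$, so all active indices give the same one. Its elements vanish at every active index, and hence at every index. Thus either $W_0=\{0\}$ or $\{0\}$ is a hyperplane of $W_0$. It follows that $M-d\le\dim W_0\le1$.
\end{proof}

\begin{lemma}\label{lem:findec}
There is a map $\Dec$ on $X_d\times X_d$ with the following property. If $x,x'$ lie in the supports of $D_\theta,D_{\theta'}$, and the split level $j$ of $\theta\ne\theta'$ is outside $E\cup E'$, then $\Dec(x,x')=\theta_{\le j}$.
\end{lemma}
\begin{proof}
Under the hypothesis, $j$ is the least level outside $E\cup E'$ with $z_j\ne z'_j$, so the decoder can find $j$ and read $\theta_j=z_j$. For $i<j$, the sets $K_i$ and $K'_i$ prescribe different values of $s_j$, so they are disjoint. Each row of $\theta_i=\theta'_i$ therefore appears in $z_i$ or in $z'_i$. The decoder reads it from $z_i$ if possible and from $z_i'$ otherwise. On inputs where this procedure is undefined, it returns the empty sequence.
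\end{proof}

\begin{lemma}\label{lem:finlb}
If $\eps,\delta<\frac12-\frac3{2q}$, then every $(\eps,\delta)$-IDE for $(\{D_\theta\}_{\theta\in\Theta_d},X_d,H_d)$ uses at least $d$ samples.
\end{lemma}
\begin{proof}
By \eqref{eq:collide}, Lemma~\ref{lem:two} applies with $\eta=1/q$. On samples from $D_\theta$, the output of the IDE fits $\theta$ with probability at least $1-2\delta>3/q$.

Suppose it uses $n\le d-1$ samples. Choose $\theta$ uniformly, independently of the coins and sample randomness $\omega$. The probability that no level is hidden in all $n$ samples is
\[
(1-q^{-n})^k\le e^{-q}\le1/q.
\]
Fix an $\omega$ for which some level $i$ is hidden in all of them. The space $N$ of vectors orthogonal to $u^1,\dots,u^n$ has at least $q$ elements. Let $w\in N$ act on $\Theta_d$ by adding $w$ to the row $\theta_i[\theta_{>i}]$. This is a free action of $N$.

The action leaves every sample unchanged. The sets $K_l$ do not depend on the hidden digit $\theta_i$. The modified row is erased, because $\theta_{>i}\in K_i$. Its fingerprint is preserved, because $\langle u^r,w\rangle=0$. So the output is constant on each orbit, and by Lemma~\ref{lem:two} it fits at most two of the orbit's $|N|\ge q$ members. Overall the output fits $\theta$ with probability at most $1/q+2/q$, a contradiction.
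\end{proof}

\subsection{Assembling the Blocks}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Let $c_1=\max\{2c_0,4\}$, with $c_0$ from Fact~\ref{fact:closure}. For $d\ge2$ put
\[
A_d=\sup\big(\{1\}\cup\{t\ge1:g(t)\le d\}\big)<\infty,\qquad M_d=\lceil c_1dA_d\rceil,
\]
and build block $d$ with a prime $q_d\ge4e^dA_d^2M_d^2$. Let $X$ be the disjoint union of the $X_d$, and let $H=\bigcup_dH_d$. Let $\PP$ consist of all countable mixtures of the distributions $D_\theta$, $\theta\in\bigsqcup_d\Theta_d$. In particular, the adversary may mix across blocks.

An IDE for this class restricts to an IDE for each block. Since $q_d\to\infty$, Lemma~\ref{lem:finlb} shows that for any $\eps,\delta<1/2$ it needs at least $d$ samples for every large $d$. This proves part 2.

\medskip\noindent\emph{The learner.} Put $L=g(\kappa/\eps)+\ln(1/\delta)$ and draw $m=\lceil c_1L/\eps\rceil$ examples. If none is positive, output $\emptyset$. Otherwise the positive examples identify the block $d$ of the target.
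\begin{itemize}
\item If $d\le L$, run the closure algorithm for $H_d$.
\item If $d>L$, let $x$ be the first positive example. Let $p$ be a longest sequence among $\Dec(x,x')$, over the negative examples $x'\in X_d$, or the empty sequence if there are none. Output $h_p\in H_d$ if it agrees with all labels, and run the closure algorithm for $H_d$ if it does not.
\end{itemize}
This is an ERM, and it is correct on the target $\emptyset$. Fix $D\in\PP^\kappa$ and a non-empty target in $H_d$.

\medskip\noindent\emph{The case $d\le L$.} Here the learner coincides with the closure algorithm for $H_d$. Since $d+1+\ln(1/\delta)\le2L$, it succeeds by Lemma~\ref{lem:vc} and Fact~\ref{fact:closure}.

\medskip\noindent\emph{The case $d>L$.} Here $\kappa/\eps\le A_d$, $\delta>e^{-d}$, and $m\le M_d$. Writing $q=q_d$, we get
\begin{equation}\label{eq:small}
\frac\kappa q\le\frac\eps2\qquad\text{and}\qquad\frac{2m^2\kappa^2}{q}\le\frac\delta2.
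\end{equation}
If the target is $h_{v,U}$ with $U\ne\F_q^d$, its mass is at most $\kappa/q$. Except with probability $m\kappa/q\le\delta$, the learner then outputs $\emptyset$, which has error at most $\eps$. So assume the target is $h_v$.

Choose $D'=\sum_\theta\pi(\theta)D_\theta$ with $D\le\kappa D'$, and define a distribution on pairs by
\[
\nu(\theta,x)=\pi(\theta)D_\theta(x)\,\frac{D(x)}{D'(x)}\ \le\ \kappa\,\pi(\theta)D_\theta(x),
\]
with $\nu(\theta,x)=0$ when $D'(x)=0$. Its second marginal is $D$, so we may generate the examples as i.i.d.\ pairs $(\theta^r,x^r)\sim\nu$. Let $\sigma(\theta)=\min\{j:\theta_j\ne v_j\}$ if $\theta\in\Theta_d$ and $v\not\preceq\theta$, and let $\sigma(\theta)=0$ otherwise.

Call $(\theta,x)$ a \emph{collision} if $\sigma=\sigma(\theta)>0$ and $\Phi_u(\theta_\sigma)=\Phi_u(v_\sigma)$. By \eqref{eq:collide}, collisions have $\nu$-probability at most $\kappa/q$. Every other pair in the support of $\nu$ satisfies, for all $0\le J\le|v|$,
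\begin{equation}\label{eq:fintree}
x\in h_{v_{\le J}}\iff\theta\in\Theta_d\text{ and }v_{\le J}\preceq\theta.
\end{equation}
Consequently
\begin{equation}\label{eq:finerr}
d_D(h_{v_{\le J}},h_v)\le\kappa/q+\nu(\sigma>J).
\end{equation}
Call two examples \emph{blocked} if their parameters are distinct elements of $\Theta_d$ and one of the two hides their split level. A given pair of examples is blocked with probability at most $\kappa^2\cdot2/q$. By a union bound and \eqref{eq:small}, the probability that the sample contains a collision or a blocked pair is at most
\[
\frac{m\kappa}q+\binom m2\frac{2\kappa^2}q\le\frac\delta2.
\]

Suppose it contains neither, and has a positive example. By \eqref{eq:fintree}, the parameter of the first positive example $x$ extends $v$, and the negative examples in $X_d$ are exactly those with $\sigma(\theta^r)>0$. For each of them, Lemma~\ref{lem:findec} gives $\Dec(x,x^r)=v_{\le\sigma(\theta^r)}$. Hence $p=v_{\le J}$ with $J=\max_r\sigma(\theta^r)$. By \eqref{eq:fintree} again, $h_p$ agrees with all labels, so it is the output.

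Let $j^*$ be the least $j\ge0$ with $\nu(\sigma>j)\le\eps/2$. If $J\ge j^*$, then $h_p$ has error at most $\eps$ by \eqref{eq:small} and \eqref{eq:finerr}. Two ways of failing remain. First, we may have $\max_r\sigma(\theta^r)<j^*$. This requires $j^*\ge1$, in which case $\nu(\sigma\ge j^*)>\eps/2$, so it has probability at most $e^{-\eps m/2}$. Second, there may be no positive example although $D(h_v)>\eps$, which has probability at most $e^{-\eps m}$. As $L\ge1+\ln(1/\delta)$, these sum to at most $2e^{-2L}\le\delta/2$. This proves part 1.
\end{proof}

\section{Detailed Proofs of Section~\ref{sec:limits}}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We first show that the distances $d_D(h,h')$, over $D\in\PP$ and $h,h'\in H$, take arbitrarily small positive values. Suppose instead that none lies in some interval $(0,r_0)$. Then $d_D(h,h')=0$ for one $D\in\PP$ implies the same for every $D'\in\PP$, since otherwise a mixture of $D$ and $D'$ would give a distance in $(0,r_0)$.

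Fix $D_0\in\PP$ and a finite $(r_0/2)$-cover $C$ under $D_0$, using Fact~\ref{fact:cover}. Each $h\in H$ is at distance zero from some $c(h)\in C$ under $D_0$, and hence under all of $\PP$. So $TV_{H\Delta H}$ and $TV_{C\Delta C}$ coincide on $\PP$. Estimate the finitely many distances within $C$ empirically to accuracy $\eps/2$, and output a member of $\PP$ that matches the estimates to within $\eps/2$. This is a DE, contrary to assumption.

Now take $D,h,h'$ with $d_D(h,h')=r\in(0,1/2]$, and let $\eps=r/3$. A sample of size $m$ misses $h\Delta h'$ with probability $(1-r)^m\ge e^{-2rm}$. On that event a learner behaves identically on the two targets, and has error at least $r/2>\eps$ on one of them. Hence $2\delta\ge e^{-2rm}=e^{-6\eps m}$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Let $m$ be the common sample size, and let $X_0$ be the union of the supports of the distributions in $\PP$. For any finite $S\subseteq X_0$, convexity gives $D'\in\PP$ with positive mass on every point of $S$. For $\kappa=1/\min_{x\in S}D'(x)$, the family $\PP^\kappa$ contains all distributions on $S$.

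If $H$ shattered $S$ and $|S|>2m$, then by the no-free-lunch theorem \citep[Theorem~5.1]{SSBD14} every learner on $m$ samples would have error at least $1/8$ with probability at least $1/7$, for some distribution on $S$ and some target. So $H$ has VC dimension at most $2m$ on $X_0$. Then $H\Delta H$ also has finite VC dimension on $X_0$, and empirical frequencies converge uniformly over it, at a distribution-free rate \citep{VC71}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
Set
\[
b=m(\eps/4,1/10),\qquad n_0=m\big(1/(10b),\delta/2\big),\qquad t=\lceil4(n_0+\ln(2/\delta))\rceil.
\]
Draw $n_0$ points, and let $C\subseteq H$ contain one representative for each labeling of them realized by $H$, so that $|C|\le2^{n_0}$. Next draw $t$ independent batches of $b$ points. Let $G$ be the set of $h\in H$ for which some $c(h)\in C$ agrees with $h$ on every point of more than half of the batches. Finally, use $O((n_0+\log(1/\delta))/\eps^2)$ fresh points to obtain estimates $\hat d$ of all distances within $C$, accurate to $\eps/2$ except with probability $\delta/2$. Output $G$ together with $\tilde d(h,h')=\hat d(c(h),c(h'))$ for $h,h'\in G$, and set $\tilde d=0$ elsewhere.

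We first check accuracy. Call a batch \emph{bad} for $c\in C$ if some hypothesis at distance more than $\eps/4$ from $c$ agrees with $c$ on it. This has probability at most $1/10$. By Hoeffding's inequality and a union bound, fewer than half of the batches are bad for each $c\in C$, except with probability $2^{n_0}e^{-0.32t}\le\delta/2$. In that case every $h\in G$ agrees with $c(h)$ on a batch that is not bad for $c(h)$, so $d_D(h,c(h))\le\eps/4$. If $\hat d$ is accurate as well, the triangle inequality gives $|\tilde d-d_D|\le\eps$ on $G\times G$.

It remains to check that a fixed $h\in H$ is likely to lie in $G$. With probability at least $1-\delta/2$, the representative $c$ of its labeling satisfies $d_D(h,c)\le1/(10b)$. Given this, $h$ and $c$ agree on each batch independently with probability at least $9/10$. By Hoeffding's inequality, $h\in G$ except with probability $e^{-0.32t}\le\delta/2$.
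\end{proof}

\end{document}
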